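# Complexity Analysis of the Doubling Phase of the Hyperbolic Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** An iteration of the Hyperbolic Augmented Lagrangian Algorithm (HALA) can at most double a multiplier. When the penalty parameter $\tau$ is small, some multiplier nearly doubles at every iteration until the complementarity residual falls below a tolerance $\beta$. We determine the worst-case length of this phase for differentiable convex problems with a fixed number $m\ge2$ of constraints. If the multipliers and constraint violations are bounded by one, and $\tau\le\beta^p$ for a fixed $p>1$, this length is
$$\Theta\left(\frac{(\log 1/\beta)^{m-1}}{(\log\log 1/\beta)^{m-2}}\right).$$
Complementarity alone does not give feasibility. With a floor $\epsilon$ on the multipliers, $\tau\le\epsilon^3$ and the same bounds, the expression with $\beta=\epsilon$ is the worst-case number of iterations needed to reach an $\epsilon$-KKT pair.

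**Keywords** Hyperbolic augmented Lagrangian · Convex problem · Iteration complexity · Lower bound · 2-increasing sequences

**Mathematics Subject Classification** 90C25 · 90C30 · 90C60 · 65K05

## 1 Introduction

This work concerns the convex problem
$$\min\{f(x)\mid x\in\mathbb R^n,\ g_i(x)\ge0,\ i=1,\dots,m\}.\tag{P}$$

The multiplier method of Hestenes [6] and Powell [10] replaces a constrained problem by a sequence of unconstrained ones. It is a proximal method on the dual, see [12]. Smooth alternatives include the exponential method, see [14], and nonlinear rescaling, see [9].

Mallma Ramirez, Maculan, Xavier and Xavier [7] build HALA from the hyperbolic penalty of [15], with a fixed parameter $\tau$. They prove that the products $\lambda_i^kg_i(x^k)$ tend to zero. They obtain KKT limits when the primal sequence converges to a feasible point. Related algorithms for nonconvex problems are studied in [1] and [8].

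**The Doubling Phase**

In Table 2 of [7], the two active multipliers take the values 10, 20, 40 and then settle. This reflects a special feature of HALA: however small $\tau$ is, a multiplier cannot more than double. We ask how long the doubling can last before the complementarity residual falls below $\beta$.

A natural guess is $O(\log 1/\beta)$ for fixed $m$. Indeed, each step approximately maximizes the dual function over the box $[0,2\lambda]$. For Euclidean balls of fixed radius and fixed dimension, the analogous method needs a number of steps linear in the initial distance, see [11]. The guess is false for every $m\ge3$, because multipliers can repeatedly push one another down.

Our main contribution is the exact worst-case order displayed in the abstract, for fixed $m$, bounded multipliers and violations, and $\tau\le\beta^p$. For comparison, summing inequality (3.19) of [7] gives a bound of order (initial dual gap)$/\beta$. For the related proximal method with a logarithmic barrier, [3] proves an $O(\log k/k)$ rate in objective value. We know of no earlier polylogarithmic upper bound, or superlogarithmic lower bound, for the doubling phase.

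Three ingredients come from elsewhere. Our first counting argument resembles those used for Dickson's lemma, see [4]. The iterated logarithm in the upper bound relies on a theorem of Gowers and Long [5]. The lower bound uses the standard interpolation of first-order data by a maximum of affine functions, see [13].

Section 2 gives the preliminaries. Section 3 states the algorithm and proves the two bounds, which are combined in Section 4. Section 5 illustrates the role of the floor. Sections 6 and 7 contain conclusions and open questions.

## 2 Preliminaries

Throughout, $f$ is convex, the $g_i$ are concave, and all are continuously differentiable. We keep the following assumptions from [7].

**C1.** The solution set of (P) is nonempty and compact.

**C2.** Some point satisfies all the constraints strictly.

The dual function is $\Phi(\lambda)=\inf_x\{f(x)-\sum_i\lambda_ig_i(x)\}$.

Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $a^\pm=\max\{\pm a,0\}$. We fix $m\ge2$ and $p>1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m,p$ and may change from line to line. The tolerance $\beta$ is sufficiently small in terms of $m,p$. We write
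$$L=\log_2(1/\beta),\qquad \mathcal E_m(\beta)=L^{m-1}/(\log_2L)^{m-2}.$$

### 2.1 Hyperbolic Penalty

For $\lambda,\tau>0$, the function $P(y,\lambda,\tau)=-\lambda y+\sqrt{\lambda^2y^2+\tau^2}$ is positive and strictly convex in $y$. Its derivative is $-\lambda h(\lambda y/\tau)$, where
$$h(s)=1-\frac{s}{\sqrt{1+s^2}}.$$
Direct calculation gives two properties.

P1) $h$ is a decreasing bijection from $\mathbb R$ onto $(0,2)$, with $h(-s)=2-h(s)$ and $h(-1)>4/3$.

P2) $1/h(s)=1+s^2+s\sqrt{1+s^2}\ge1+s$. For $s>0$, we have $sh(s)\le1/2$ and $h(s)\le1/(2s^2)$.

### 2.2 Increasing Sequences of Triples

A sequence of integer triples is *2-increasing* if every term strictly exceeds every earlier term in at least two coordinates.

**Theorem 2.1** (Gowers and Long [5]) *There is $\epsilon_0\in(0,1)$ such that, for every $q$, a 2-increasing sequence in $\{1,\dots,q\}^3$ has at most $q^{2-\epsilon_0}$ terms.*

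## 3 Hyperbolic Augmented Lagrangian

Let $\mathcal L_H(x,\lambda,\tau)=f(x)+\sum_iP(g_i(x),\lambda_i,\tau)$. As in [7], the subproblems are solvable under the next assumption.

**C3.** For $\lambda>0$ and $\tau>0$, the level sets of $\mathcal L_H(\cdot,\lambda,\tau)$ are bounded.

### 3.1 Algorithm

We allow a floor $\sigma$ on the multipliers, in the spirit of the safeguards in [2]. HALA is the case $\sigma=0$.

Step 1. Choose $\lambda^0>0$, $\tau>0$ and $\sigma\ge0$. Set $k=1$.

Step 2. Put $\nu_i^k=\max\{\lambda_i^{k-1},\sigma\}$ and find $x^k\in\operatorname{argmin}_x\mathcal L_H(x,\nu^k,\tau)$.

Step 3. Put $s_i^k=\nu_i^kg_i(x^k)/\tau$ and $\lambda_i^k=\nu_i^kh(s_i^k)$.

Step 4. Increase $k$ by one and return to Step 2.

The optimality condition in Step 2 is
$$\nabla f(x^k)=\sum_i\lambda_i^k\nabla g_i(x^k).\tag{3.1}$$
The complementarity residual is $r_k=\sum_i\lambda_i^k|g_i(x^k)|$. We call the steps $1,\dots,N$ a *doubling phase* if $r_k\ge\beta$ for all $k\le N$.

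A run is *normalized* if $\sigma\le1$, $\lambda_i^k\le1$ and $g_i(x^k)\ge-1$ for all $i,k$.

**Remark 3.1** Suppose that $\sigma,\lambda_i^k\le a$ and $g_i(x^k)\ge-b$. The run becomes normalized when we divide $\lambda,\sigma$ by $a$, $g$ by $b$, and $f,\tau,\beta$ by $ab$. For HALA, $a$ exists by Proposition 3.3 of [7]. The number $b$ exists whenever $\{x^k\}$ is bounded, for instance when $f$ is strongly convex. We do not assume that $\{x^k\}$ converges.

### 3.2 Study of the Doubling Phase

Consider a doubling phase of length $N$ in a normalized run with $\tau\le\beta^p$. Put
$$\theta=\frac{\beta}{16m},\quad Q=\frac{\theta}{\beta^p},\quad v_k=\sum_i\nu_i^kg_i(x^k)^-,\quad V(k,j)=\sum_{k<q<j}v_q.$$
For small $\beta$ we have $Q\ge\beta^{(1-p)/2}\ge2$ and $Q\tau\le\theta$. By P2), $r_k\le2v_k+m\tau/2$. Hence, for $k\le N$,
$$\beta/4\le v_k\le m,\qquad m\tau\le m\theta\le v_k/4.\tag{3.2}$$
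In particular, at each step some multiplier grows by a factor of at least $2-8m^2\tau^2/\beta^2$, which explains the name of the phase.

We record the multipliers on a fine and a coarse logarithmic scale:
$$y_i^k=\log_{4/3}\max\{\nu_i^k/\theta,1\},\qquad \pi_i^k=\left\lceil\log_Q\max\{\nu_i^k/\theta,1\}\right\rceil.$$
Then $y^k\in[0,CL]^m$, and $\pi^k$ takes at most $C$ values. Let
$$S_k=\{i\mid\nu_i^k>\theta,\ s_i^k\le-1\}.$$

**Proposition 3.1** *Let $1\le k<j\le N+1$.*

*(a) $y_i^{k+1}\le y_i^k+3$ for all $i$, and $y_i^{k+1}\ge y_i^k+1$ for $i\in S_k$.*

*(b) $V(k,j)\le2^{j-k+1}v_k$.*

*(c) If $\pi^j\le\pi^k$, then $D=\max_{i\in S_k}(y_i^j-y_i^k)$ satisfies $D>1$ and $V(k,j)\le2^{D+1}v_k$.*

*Proof.* Part (a) follows from P1) and $\nu^{k+1}\le2\nu^k$.

For either sign of $g_i(x^k)$, P1) and P2) give
$$\lambda_i^kg_i(x^k)\le\tau/2-2\nu_i^kg_i(x^k)^-.$$
By (3.1), $x^k$ attains $\Phi(\lambda^k)$. Using $\lambda^{q-1}\le\nu^q$ and (3.2), we obtain for every $q\ge2$
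$$\Phi(\lambda^{q-1})-\Phi(\lambda^k)\le\sum_i(\lambda_i^k-\lambda_i^{q-1})g_i(x^k)\le\sum_i\nu_i^qg_i(x^k)^--\tfrac74v_k.$$
The choice $q=k$ shows that each step $k\ge2$ of the phase increases $\Phi$ by at least $v_k/2$. The choice $q=j$ then gives
$$\tfrac12V(k,j)\le\sum_i\nu_i^jg_i(x^k)^--\tfrac74v_k.\tag{3.3}$$
Since $\nu^j\le2^{j-k}\nu^k$, this proves (b).

Suppose that $\pi^j\le\pi^k$ and $i\notin S_k$. If $\nu_i^k\le\theta$, then $\nu_i^j\le\theta$. Otherwise $\nu_i^kg_i(x^k)^-\le\tau$ and $\nu_i^j\le Q\nu_i^k$. In both cases $\nu_i^jg_i(x^k)^-\le\theta$. For $i\in S_k$ we have $\nu_i^j\le(4/3)^D\nu_i^k$. With $\max\emptyset=-\infty$, (3.2) and (3.3) yield
$$0\le\tfrac12V(k,j)\le\left((4/3)^D-\tfrac32\right)v_k,$$
which proves (c). ∎

For $k\le N$, let $k^*$ be the first step in $[k,N]$ with $S_{k^*}\ne\{1,\dots,m\}$, and let $l(k)$ be the least index missing from $S_{k^*}$. If there is no such step, put $k^*=N$ and $l(k)=1$. For an integer $1\le D\le L$, the *$D$-label* of $k$ is
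$$\left(l(k),\ \pi^k,\ (\lfloor y_i^k/D\rfloor)_{i\ne l(k)}\right).$$
There are at most $C(L/D)^{m-1}$ such labels.

**Lemma 3.1** *If $k<j\le N$ have the same $D$-label, then $D\ge2$ and $V(k,j)\le2^{D+4}v_k$.*

*Proof.* We have $y_i^j-y_i^k<D$ for $i\ne l(k)$. Between $k$ and $k^*$, every coordinate gains at least one per step. If $j\le k^*$, then $1\le j-k<D$, and Proposition 3.1(b) applies.

Otherwise put $a=k^*-k$. Since $\pi^j=\pi^k\le\pi^{k^*}$, part (c) applied to $(k^*,j)$ gives $D-a>1$ and $V(k^*,j)\le2^{D-a+1}v_{k^*}$. By (b), both $V(k,k^*+1)$ and $v_{k^*}$ are at most $2^{a+2}v_k$. Finally, $V(k,j)=V(k,k^*+1)+V(k^*,j)$. ∎

**Theorem 3.1** *In a normalized run with $\tau\le\beta^p$, every doubling phase has length $N\le C\mathcal E_m(\beta)$.*

*Proof.* The 1-labels are distinct by Lemma 3.1, so $N\le CL^{m-1}$. This settles $m=2$. For $m\ge3$, put
$$K=\left\lceil\frac{\epsilon_0\log_2L}{100m}\right\rceil,\qquad B=2^K,\qquad\mu=B^5,\qquad T=B^7.$$
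We may assume $N\ge2T$. Call $k$ *brief* if no step in $(k+2T,N]$ has the same $K$-label. We count three classes of steps.

*(c1) Steps that are not brief.* Form consecutive windows $I_1,\dots,I_W$ of $T$ steps, with $W=\lfloor N/T\rfloor$. Let
$$G_w=\sum_{k\in I_w}v_k,\qquad\Delta_w=\log_2(G_{w+1}/G_w).$$
By (3.2), $\sum_w\Delta_w\ge-CL$. Proposition 3.1(b), applied at the last step $k$ of $I_w$, gives $\Delta_w\le T+2$.

If $\Delta_w>\mu+4$, then $V(k,j)>2^{\mu+4}v_k$ for every $j>k+T$. By Lemma 3.1, no such $j$ has the $\mu$-label of $k$. Each $\mu$-label therefore belongs to the last steps of at most two windows with $\Delta_w>\mu+4$.

Let $W_0$ count the windows with $\Delta_w<-20\mu$. Summing the $\Delta_w$ gives
$$20\mu W_0\le CL+2\mu W+CT(L/\mu)^{m-1}.$$
Since $m\ge3$, these windows contain $TW_0\le N/10+CL^{m-1}/B$ steps.

Take any other window $I_w$ with $w<W$. Let $R_k$ be the sum of $v_q$ over $q\in I_w\cup I_{w+1}$ with $q>k$. If $k\in I_w$ is not brief, Lemma 3.1 gives $R_k\le16Bv_k$, so $R_{k-1}/R_k\ge1+1/(16B)$. On the other hand,
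$$\prod_{k\in I_w}R_{k-1}/R_k=1+G_w/G_{w+1}\le2^{20\mu+1}.$$
Thus at most $CB\mu\le T/10$ steps of $I_w$ are not brief. In total, class (c1) has at most $N/5+2T+CL^{m-1}/B$ steps.

For $k\le N-2T$, let $J_k$ be the set of indices missing from some $S_q$ with $k\le q\le k+2T$.

*(c2) Brief steps with $|J_k|\le2$.* Either $J_k$ is empty or it contains $l(k)$. Hence some index $i$ lies outside $J_k\cup\{l(k)\}$. A later step $j$ with the same $K$-label has $j\le k+2T$, and so $j-k\le y_i^j-y_i^k<K$. Each label accounts for at most $K$ steps of this class, giving $CL^{m-1}/K^{m-2}$ in total.

*(c3) Steps with $|J_k|\ge3$.* Proposition 3.1(a) implies
$$\sum_{q<N}\|y^{q+1}-y^q\|\le m(6N+CL).$$
Therefore the variation of $y$ on $[k,k+2T]$ exceeds $T^2$ for at most $2m(6N+CL)/T\le N/10+CL$ values of $k$.

For each remaining $k$, choose distinct $l_1,l_2,l_3$ and offsets $0\le o_a\le2T$ with $l_a\notin S_{k+o_a}$. The *signature* of $k$ consists of
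$$l_a,\quad o_a,\quad\pi^{k+o_a},\quad\lfloor y^{k+o_a}\rfloor-\lfloor y^k\rfloor\qquad(a=1,2,3),$$
together with $\lfloor y_i^k\rfloor$ for $i\notin\{l_1,l_2,l_3\}$. There are at most $CT^{6m+3}L^{m-3}\le CL^{m-3+\epsilon_0/2}$ signatures.

Suppose that $k<j$ have the same signature. For each $a$, Proposition 3.1(c) gives $i\ne l_a$ with $y_i^{j+o_a}>y_i^{k+o_a}+1$. Equality of the signatures forces $\lfloor y_i^j\rfloor>\lfloor y_i^k\rfloor$, and hence $i\in\{l_1,l_2,l_3\}$. As this holds for all three values of $a$, at least two of these three rounded coordinates increase.

The steps with a given signature thus produce a 2-increasing sequence. By Theorem 2.1 there are at most $CL^{2-\epsilon_0}$ of them. Class (c3) has at most $N/10+CL^{m-1-\epsilon_0/2}$ steps.

Adding the three classes and the last $2T$ steps gives $N\le3N/10+C\mathcal E_m(\beta)$. ∎

### 3.3 Construction of Long Phases

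We first construct the logarithms of the multipliers. For a sequence $w^0,\dots,w^N$ in $\mathbb R^m$, put $U_k=\{i\mid w_i^k=w_i^{k-1}+1\}$. The sequence is a *$K$-ladder* of length $N$ if, for each $k\ge1$:

(i) $w_i^k\le w_i^{k-1}$ for $i\notin U_k$;

(ii) there is a *leader* $a_k\in U_k$ such that every $j>k$ satisfies
$$w_{a_k}^j-w_{a_k}^k=j-k\qquad\text{or}\qquad\max_{i\in U_k}(w_i^j-w_i^k)\ge K.$$

For $m\ge4$, our ladders follow $m$ staggered sawtooth waves. The next lemma supplies the delays between successive teeth. They drift slowly through many different patterns.

**Lemma 3.2** *Let $d\ge1$ and $\rho,\eta\in(0,1)$, and let the constants here depend on $d,\rho,\eta$. For each integer $q\ge1$ there are numbers $\delta_i\in[1,1+\rho]$, $i\in\mathbb Z$, and a set $\mathcal B\subset\mathbb Z$ with at most $Cq$ elements in $[0,q^{d+1}]$, with the following properties. Write*
$$e_i=\delta_i-\delta_{i-d},\qquad\xi_i=(\delta_i,\dots,\delta_{i-d+1}).$$
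*Then $|e_i|\le C/q$. If $i'\ge i+4$ and $[i+2,i'-2]$ avoids $\mathcal B$, then*
$$\|\xi_{i'}-\xi_i\|\ge c/q,\qquad|e_{i'}-e_i|+|e_{i'+1}-e_{i+1}|\le\eta\|\xi_{i'}-\xi_i\|.\tag{3.4}$$

*Proof.* Take a Hamiltonian path in the grid $\{0,\dots,q\}^d$ and round its corners by quarter circles of radius $1/4$. Its arc-length parametrization $\omega$ lies in $[0,q]^d$, has length at least $q^d/2$, and satisfies
$$\|\omega(s)-\omega(s')\|\ge c_0\min\{1,|s-s'|\},\qquad\|\dot\omega(s)-\dot\omega(s')\|\le4\min\{1,|s-s'|\}.$$
Here $c_0\in(0,1]$ depends only on $d$, since the curve is embedded and has finitely many local shapes.

Let $\gamma=\eta c_0/16$ and sample the whole curve as $\omega_k=\omega(\gamma k)$, $0\le k\le J$. Then $J\ge q^d$. Extend $\omega_k$ to an even, $2J$-periodic sequence. With $\kappa=\rho/(2dq)$, define
$$\delta_{kd+r}=1+\kappa\left(2(r-1)q+(\omega_k)_r\right),\qquad1\le r\le d.$$
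Let $\mathcal B$ consist of the integers within $2d+2$ of $dJ\mathbb Z$. It has the required size, and $|e_i|\le\kappa\gamma$.

If $i'\not\equiv i\pmod d$, then $|\delta_{i'}-\delta_i|\ge\kappa q$, which gives (3.4).

Otherwise write $i=kd+r$ and $i'=k'd+r$. By hypothesis, $[k-1,k'+1]$ contains no multiple of $J$. Put $\Omega_o=\omega_{k'+o}-\omega_{k+o}$ and $D=\min\{1,\gamma(k'-k)\}\ge\gamma$. Then
$$\|\Omega_0\|\ge c_0D,\qquad\|\Omega_{\pm1}-\Omega_0\|\le4\gamma D.$$
For each coordinate, $(\xi_{i'}-\xi_i)/\kappa$ contains the corresponding entry of $\Omega_0$ or $\Omega_{-1}$. Hence $\|\xi_{i'}-\xi_i\|\ge\kappa c_0D/2$. The two differences of $e$ in (3.4) sum to at most $8\kappa\gamma D=\eta\kappa c_0D/2$. ∎

In the next lemma, coordinate indices are taken modulo $m$.

**Lemma 3.3** *Let $m\ge4$ and $d=m-3$. For each $q\ge1$ there are times $t_i$ with $t_{i+1}-t_i\ge1/2$, a set $\mathcal B$ of the size stated in Lemma 3.2, and a continuous piecewise affine path $z:\mathbb R\to[-1,m]^m$ such that:*

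*(a) On $[t_i,t_{i+1}]$, the coordinates $z_{i+1},z_{i+2}$ have slopes in $[-3d,0)$, and the others have slope one.*

*(b) If $t\in[t_i,t_{i+1}]$, $l\in\{i+1,i+2\}$ and $t'\ge t+1/2$, then*
$$\zeta:=\max_{j\ne l}\left(z_j(t')-z_j(t)\right)\ge-C/q.$$
*Moreover, $\zeta\ge c/q$ if $[t+\frac12,t'-\frac12]$ contains no $t_b$ with $b\in\mathcal B$.*

*Proof.* Apply Lemma 3.2, with $\rho,\eta$ to be chosen in terms of $m$.

*Definition of the path.* Choose $\phi_i$ with $\phi_i-\phi_{i-1}=\delta_i$. Put $\varepsilon=1/(100d)$ and define the following functions of $t$:
$$\ell_i=t-\phi_i,\qquad u_{i,j}=\ell_{i-j}-j,\qquad X_i=\sum_{j=1}^du_{i,j},$$
$$H_i=3X_i+\tfrac12u_{i,d+1},\qquad M_i=\tfrac32+\varepsilon(|H_i|-5X_i).$$
They satisfy
$$u_{i,j+1}-u_{i,j}=\delta_{i-j}-1,\qquad u_{i,0}+u_{i,d+1}=u_{i,1}+u_{i,d}-e_i.\tag{3.5}$$
The function $H_i$ has slope $\alpha=3d+1/2$. Let $t_i$ be its zero. On $[t_i,t_{i+1}]$, set $z_{i-j}=\ell_{i-j}$ for $0\le j\le d$, and
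$$z_{i+2}=\max\{\ell_{i-d-1}-H_i,\ M_{i+1}\},\qquad z_{i+1}=\min\{M_i,\ \ell_{i+1}-H_{i+1}\}.$$
The slopes are as in (a).

Consider the reference case $\phi_i=i$, whose path we call $\bar z$. Here $t_i=i$ and $u_{i,j}=t-i$. Also $1.4<M_i<1.6$ for $|t-i|\le1$. At the endpoints of $[i,i+1]$, the function $\ell_{i-d-1}-H_i$ equals $d+1$ and $3/2-2d$, while $\ell_{i+1}-H_{i+1}$ equals $\alpha-1$ and $0$. So the maximum and minimum above are attained strictly at both endpoints.

In general, let $\hat t$ be the piecewise affine time change sending $t_i$ to $i$. On each interval, all the functions involved differ by $O(\rho)$ from their reference values at $\hat t$, and $t_{i+1}-t_i=1+O(\rho)$. Hence there is $\rho_1\in(0,1/4)$ such that, for all small $\rho$ and $|\hat t-i|\le\rho_1$,
$$z_i=\ell_i+H_i^-,\qquad z_{i+1}=M_i,\qquad z_{i+2}=\ell_{i-d-1}-H_i^+.\tag{3.6}$$
Thus $z$ is continuous. Also $z(t)=\bar z(\hat t)+O(\rho)$, and $\bar z$ takes values in $[0,m-2]^m$.

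*Distant phases.* The path $\bar z$ has period $m$. We claim that for $t\in[0,1]$, $l\in\{1,2\}$ and $t'\in[-1,m-1)\setminus\{t\}$, some $j\ne l$ has $\bar z_j(t')>\bar z_j(t)$.

If $t'>t$, take $j=0$: this coordinate rises to $m-2$ and then stays above $1.4$ until time $m-1$. If $t'<t$ and $l=2$, take $j=1$, which falls on $[-1,1]$. If $0\le t'<t$ and $l=1$, take $j=2$.

Finally, let $t'<0$ and $l=1$. Then $\bar z_0(t')=\min\{M_{-1}(t'),(\alpha-1)|t'|\}$. If $j=0$ fails, it follows that $0<|t'|\le2t/5$, and
$$\bar z_2(t')=d+1-|t'|>\max\{d+1-(\alpha-1)t,\ M_1(t)\}=\bar z_2(t).$$
This proves the claim.

By cyclic symmetry and compactness, we can fix $\rho$ so small that $\zeta\ge c$ whenever $\hat t'-\hat t$ is at distance at least $\rho_1$ from $m\mathbb Z$.

*Nearby phases.* For the remaining pairs, after possibly renaming $i$, there is $i'>i$ with $i'\equiv i\pmod m$ such that one of the following holds:

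- $t\in[t_i,t_{i+1}]$, $t'\in[t_{i'},t_{i'+1}]$ and $l\in\{i+1,i+2\}$;
- $|\hat t-i|\le\rho_1$, $|\hat t'-i'|\le\rho_1$ and $l\in\{i,i+1,i+2\}$, where $H_i(t)\le0$ if $l=i$, and $H_i(t)\ge0$ if $l=i+2$.

In each case we construct a continuous piecewise affine function $G$ of $(z_j)_{j\ne l}$ and $(e_i,e_{i+1})$. Its slopes in every $z_j$ will lie in $[c,C]$, and its slopes in $e$ will be bounded, independently of $\eta$ and $q$. It will vanish at $t$. It will be nonnegative at $t'$ when evaluated with $(e_{i'},e_{i'+1})$.

In the first case, write $u_j=u_{i,j}$ and $u_j'=u_{i+1,j}=u_{j-1}-1$. The rising coordinates are $u_j+j$, $0\le j\le d$. By (3.5),
$$\begin{aligned}
\ell_{i-d-1}-H_i&=d+1+\tfrac12(u_1+u_d-u_0-e_i)-3X_i,\\
M_i&=\tfrac32+\varepsilon\left(\tfrac12(u_1+u_d-u_0-e_i)-2X_i\right),\\
M_{i+1}&=\tfrac32-\varepsilon\left(8X_{i+1}+\tfrac12u_{d+1}'\right),\\
\ell_{i+1}-H_{i+1}&=u_1'+u_d'-\tfrac32u_{d+1}'-3X_{i+1}-e_{i+1}.
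\end{aligned}$$
Every rising coordinate has a negative coefficient in all four expressions, including when $d=1$. Take $G$ to be the falling coordinate other than $l$, minus its expression in terms of the rising coordinates.

In the second case, drop the subscript $i$ from $u,X,H$. Put $\varphi(H)=2H-H^+$ and $\chi(H)=2H-H^-$. By (3.5) and (3.6), both
$$H^{(1)}=\varphi^{-1}(z_{i+2}-d-1+6X),\qquad H^{(2)}=\chi^{-1}(u_1+u_d+6X-e_i-z_i)$$
equal $H$ along the path. Regarding $u_j$ as $z_{i-j}-j$ for $1\le j\le d$, take
$$G=\begin{cases}
z_{i+1}-\frac32+\varepsilon(5X+H^{(1)}),&l=i,\\
z_i-u_1-u_d-6X+e_i+\chi(H^{(1)}),&l=i+1,\\
z_{i+1}-\frac32+\varepsilon(5X-H^{(2)}),&l=i+2.
\end{cases}$$
Along the path these equal $\varepsilon(|H|+H)$, $0$ and $\varepsilon(|H|-H)$, as required. The slopes of $\chi\circ\varphi^{-1}$ are at least $3/2$, and those of $\chi^{-1}$ are at most $1/2$. So the slopes in $u_j$ are at least $9-8$ in the second line and $\varepsilon(5-4)$ in the third. The remaining slopes in $z$ are clearly positive.

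*Conclusion.* Let $E=|e_{i'}-e_i|+|e_{i'+1}-e_{i+1}|$. The properties of $G$ imply
$$\zeta\ge-CE,\qquad\max_{j\ne l}|z_j(t')-z_j(t)|\le C(\zeta^++E).$$
The first inequality gives the first assertion of (b).

By (3.5), $\xi_i$ is a Lipschitz function of the arguments of $G$. In the second case this uses $u_0=u_1+u_d+6X-2H-e_i$ and one of $H^{(1)},H^{(2)}$. Therefore
$$\|\xi_{i'}-\xi_i\|\le C'(\zeta^++E),$$
with $C'$ independent of $\eta$. Choose $\eta\le1/(2C')$.

In both cases $t\le t_{i+1}$ and $t'\ge t_{i'-1}$. The additional hypothesis in (b) thus makes $[i+2,i'-2]$ avoid $\mathcal B$. Now (3.4) gives $\zeta\ge c/q$. ∎

**Proposition 3.2** *For $m\ge2$ and integers $q,K\ge1$, there is a $K$-ladder of length $Kq^{m-1}$ in a cube of side $C_1qK$, where $C_1\ge1$ depends only on $m$.*

*Proof.* Initial segments of ladders are ladders, so a greater length suffices. A *full step* adds one to every coordinate. For $m=2$, take $qK$ full steps.

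For $m=3$, start at zero and repeat the following four blocks $q$ times:

1. $K$ full steps;
2. $qK$ pairs of increments $(1,1,-1)$, $(1,-1,1)$;
3. $K$ full steps;
4. one step that resets $w_1$ to zero and adds one to $w_2,w_3$.

In blocks 1 and 2, take leader 1. It gains one per step until the reset, and from then on both other coordinates have gained at least $K$. In blocks 3 and 4, take leader 2. It gains one per step until the next block 1 ends, and never afterwards falls below that value. This is a ladder of the required size.

For $m\ge4$, use Lemma 3.3, with time translated so that $t_0=0$. Let $A\ge6$ and $A'$ be integer constants chosen below. Put $\Gamma=AqK$ and $Z(T)=\Gamma z(T/\Gamma)$ for $0\le T\le Kq^{m-1}$. Only times $t_b$ with $0\le b\le q^{d+1}$ occur in this range.

Start with $Y^0=Z(0)$. Suppose that $[(T-1)/\Gamma,T/\Gamma]$ lies in some $[t_i,t_{i+1}]$. Choose $l=i+1$ for even $T$ and $l=i+2$ for odd $T$. Reset $Y_l^T=Z_l(T)$ and add one to the other coordinates. If there is no such $i$, make a full step.

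The error $Y_j-Z_j$ is nonnegative. It grows by at most $3d+1$ per step, and only in steps during which $z_j$ falls at some time. At most four such steps occur between resets of $j$. Thus $0\le Y^T-Z(T)\le C_0$, with $C_0$ independent of $A$. At a reset,
$$Y_l^T=Z_l(T)\le Z_l(T-1)\le Y_l^{T-1},$$
so (i) holds.

For each $b\in\mathcal B$ in the range, insert $A'K$ extra full steps after step $\lfloor\Gamma t_b\rfloor$. The resulting sequence is
$$w^k=Y^{T(k)}+(k-T(k))(1,\dots,1),$$
where $T(k)$ counts the original steps. It lies in a cube of side $C_1qK$.

To verify (ii), put $t=T(k)/\Gamma$ and $t'=T(j)/\Gamma$. If step $k$ is a reset, use its $i$ and $l$. Otherwise take any $i$ with $t\in[t_i,t_{i+1}]$, and $l=i+1$. Choose leader $i$. It is not reset during $[t_i,t_{i+2}]$, so it gains $j-k$ when $t'\le t+1/2$.

If $t'>t+1/2$, then either $\zeta\ge c/q$ in Lemma 3.3(b), or an entire inserted block lies between $k$ and $j$. Hence some coordinate other than $l$ gains at least
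$$\min\{cAK,\ A'K-CAK\}-C_0.$$
This is at least $K$ if we choose first $A$ and then $A'$ large enough. ∎

**Theorem 3.2** *Let $0<\tau\le\beta$ and $0\le\sigma\le\sqrt\beta$. There are a coercive convex $f\in C^\infty(\mathbb R^m)$ and a vector $\lambda^0>0$ such that the run on $\min\{f(x)\mid x\ge0\}$ is normalized and*
$$r_k\ge\beta,\qquad\min_ix_i^k\le-\beta\qquad\text{for }1\le k\le c\,\mathcal E_m(\beta).$$
*This problem satisfies* **C1**–**C3**.

*Proof.* Take $K=\lceil m\log_2L\rceil$, $q=\lfloor L/(4C_1K)\rfloor$ and $N=Kq^{m-1}$. Then
$$c\,\mathcal E_m(\beta)\le N\le L^{m-1},\qquad2^K\ge20mN.$$
Translate the ladder of Proposition 3.2 into $[-L/4,0]^m$. Put $R=\beta^{-1/4}$ and $\kappa=\sqrt\beta$.

Give each $i\in U_k\setminus\{a_k\}$ the weight $b_i^k=1/(10m)$. Give $a_k$ the remaining weight, which is at least $0.9$, so that the weights sum to one. For $i\in U_k$, set $s_i^k=-\kappa b_i^k/\tau$. For $i\notin U_k$, define $s_i^k\ge0$ by $h(s_i^k)=2^{w_i^k-w_i^{k-1}}$. Our intended iterates are
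$$\lambda_i^0=2^{w_i^0},\qquad\lambda_i^k=\lambda_i^{k-1}h(s_i^k),\qquad x_i^k=\tau s_i^k/\lambda_i^{k-1}.$$

For $i\in U_k$, P1) and P2) give $h(s_i^k)/2\ge1-25m^2\beta\ge1-1/(100N)$. Consequently
$$0.99\cdot2^{w_i^k}\le\lambda_i^k\le2^{w_i^k}\quad\text{for all }i,k.$$
In particular, $\lambda_i^k\ge\sigma$, $x_i^k\ge-\kappa R/0.99>-1/2$ and $x_{a_k}^k\le-0.9\kappa\le-\beta$. Moreover,
$$1.98\kappa b_i^k\le-\lambda_i^kx_i^k\le2\kappa b_i^k\quad(i\in U_k),\qquad0\le\lambda_i^kx_i^k\le\tau/2\quad(i\notin U_k).$$
Thus $r_k\ge\beta$. Since $m\tau R\le\kappa/100$, these estimates also give
$$\langle x^k,\lambda^j-\lambda^k\rangle\le\kappa(2.01-1.96\,\Pi_{kj}),\qquad\Pi_{kj}=\sum_{i\in U_k}b_i^k2^{w_i^j-w_i^k}.$$

For $j>k$, property (ii) gives
$$\Pi_{kj}\ge\min\{0.9\cdot2^{j-k},\ 2^K/(10m)\}\ge1.8(j-k).$$
Also $\Pi_{k,k-1}=1/2$, and $\Pi_{kj}\ge0$ for $j\le k-2$. In all three cases,
$$\langle x^k,\lambda^j-\lambda^k\rangle+1.2\kappa(j-k)<0.$$
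Hence, near $x^k$, only the $k$-th piece is active in
$$f_0(x)=\max_{1\le j\le N}\{\langle\lambda^j,x\rangle+1.2\kappa j\}.$$

Convolve $f_0$ with a smooth probability density of sufficiently small support about zero. The resulting convex function $f_1$ satisfies $\nabla f_1(x^k)=\lambda^k$, and its partial derivatives lie in $[0.99/R,1]$ everywhere. Choose a smooth convex $\psi$ that vanishes on $[-1/2,\infty)$ and has $\psi'(-1)=-2$. Set
$$f(x)=f_1(x)+\sum_i\psi(x_i).$$
Then $\partial_if\le-1$ when $x_i\le-1$, and $\partial_if\ge0.99/R$ when $x_i\ge0$. So $f$ is coercive and **C1**–**C3** hold.

Each subproblem is strictly convex, and $\nabla f(x^k)=\lambda^k$ is its optimality condition (3.1). By induction, the algorithm produces the intended iterates for $k\le N$. At every step, including those after $N$, we have $0<\lambda^k=\nabla f(x^k)\le1$. This forces $x_i^k>-1$, so the whole run is normalized. ∎

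## 4 Complexity Result

**Theorem 4.1** *Fix $m\ge2$ and $p>1$. There are $c,C,\beta_0>0$ such that the following holds for $0<\beta\le\beta_0$, $0<\tau\le\beta^p$ and $0\le\sigma\le\sqrt\beta$. Over all normalized runs on convex problems (P) with $m$ constraints satisfying* **C1**–**C3**, *the greatest length $N_{\max}$ of a doubling phase satisfies*
$$c\,\frac{(\log1/\beta)^{m-1}}{(\log\log1/\beta)^{m-2}}\le N_{\max}\le C\,\frac{(\log1/\beta)^{m-1}}{(\log\log1/\beta)^{m-2}}.$$
*In particular, this holds for HALA, where $\sigma=0$.*

*Proof.* Combine Theorems 3.1 and 3.2. ∎

Every iterate satisfies (3.1) and $\lambda^k>0$. We call $(x^k,\lambda^k)$ an *$\epsilon$-KKT pair* if, in addition, $r_k<\epsilon$ and $g_i(x^k)>-\epsilon$ for all $i$. Such a pair passes the second stopping test of [7] with tolerance $\epsilon$.

**Corollary 4.1** *Fix $m\ge2$, and let $\sigma=\epsilon$ and $0<\tau\le\epsilon^3$. Over normalized runs on problems satisfying* **C1**–**C3**, *the worst-case number of iterations needed to reach an $\epsilon$-KKT pair is $\Theta(\mathcal E_m(\epsilon))$ as $\epsilon\to0$.*

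*Proof.* Apply Theorem 3.1 with $\beta=\epsilon^2$ and $p=3/2$. Some $k\le C\mathcal E_m(\epsilon)$ has $r_k<\epsilon^2$. If $g_i(x^k)<0$, then $\lambda_i^k\ge\nu_i^k\ge\epsilon$, so $|g_i(x^k)|<\epsilon$. The lower bound is Theorem 3.2 with $\beta=\epsilon$. ∎

## 5 Illustration

The floor in Corollary 4.1 cannot be removed, even for a strongly convex quadratic problem.

**Problem 5.1**
$$\min_{x\in\mathbb R^2}\ \tfrac13(x_1^2+x_1x_2+x_2^2)+5x_1+x_2\qquad\text{s.t. }x_1\ge0,\ x_2\ge0.$$

**Proposition 5.1** *Run HALA on Problem 5.1 with $\lambda^0=(1,1)$ and $\tau\le1$. Then $\min_ix_i^k\le-1/2$ for all $1\le k\le1/\tau$.*

*Proof.* By (3.1), $x_1^k=2\lambda_1^k-\lambda_2^k-9$ and $x_2^k=2\lambda_2^k-\lambda_1^k+3$. We show by induction that, in the stated range,
$$\lambda_1^k\le5,\qquad1/\lambda_2^k\ge2/\tau^2-2(k-1)/\tau\ge2.$$
Since $\lambda_1^1<2$, we have $x_2^1>1$, and P2) gives $\lambda_2^1\le\tau^2/2$.

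In the inductive step, $\lambda_2^k<2\lambda_2^{k-1}\le1$. The first multiplier increases only if $x_1^k<0$, which implies $\lambda_1^k<5$. Thus $\lambda_1^k\le5$ and $x_2^k\ge-2$. By P2), $1/\lambda_2^k\ge1/\lambda_2^{k-1}-2/\tau$.

Finally, $x_1^k+2x_2^k=3\lambda_2^k-3\le-3/2$. ∎

With the value $\tau=10^{-3}$ used in [7], the first 1000 iterates therefore violate a constraint by at least $1/2$.

## 6 Conclusions

- For fixed $m\ge2$, normalized runs and $\tau\le\beta^p$, the doubling phase of HALA has worst-case length $\Theta(\mathcal E_m(\beta))$. Each additional constraint multiplies this order by $\log(1/\beta)/\log\log(1/\beta)$.
- Decreasing $\tau$ further does not improve the order. The lower bound needs only nonnegativity constraints and a smooth convex objective, which depends on $\beta$ and $\tau$.
- With the floor and parameters of Corollary 4.1, the same order counts the subproblems needed for an approximate KKT pair. Without the floor, feasibility can be delayed for $1/\tau$ iterations.

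## 7 Future Work

⋆ Our constants depend on $m$ and $p$. We have not determined the order when $m$ grows with $1/\beta$, or when $\tau$ is a constant multiple of $\beta$.

⋆ The objective in Theorem 3.2 is built from one affine piece per iteration. It remains to determine the length of the phase for quadratic objectives with linear constraints.
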